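# SECOND-ORDER MINIMAX SEQUENTIAL ESTIMATION FOR THE MULTIVARIATE HYPERGEOMETRIC AND MULTINOMIAL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

Rutkowska [10] found the minimax estimator of the composition of a lot of $N$ units for a given sample size, weighted squared errors and category-dependent costs of examination. Here any non-negative definite quadratic error and any stopping rule are admitted. For a fixed error matrix and fixed non-negative costs we determine the minimax risk up to a term that stays bounded as $N\to\infty$, and we show that two stages of sampling attain it with this accuracy. We characterize the cases in which the best preassigned sample size loses an amount of order $\sqrt N$. For a positive definite matrix and equal costs we find the limit of what it loses. The multinomial distribution is treated as well.

## 1. Introduction

Units belonging to $k$ categories are examined one at a time. A *procedure* consists of a stopping time $\tau$ and an estimate $f$, both possibly randomized. Let $m=(m_1,\dots,m_k)$ be the counts observed up to time $\tau$. The loss is

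$$
(f-Np)^TC(f-Np)+\sum_{i=1}^k d_im_i, \tag{1.1}
$$

where $C$ is non-negative definite and the unknown $p$ lies in the probability simplex $\Delta$. In Section 2, $U=Np$ is the composition of a lot sampled without replacement. In Section 3 the observations are independent and $N$ is only a scale factor.

Let $R_N$ be the minimax risk over all procedures. Let $R_N^0$ be the minimax risk over those in which $\tau$ is chosen, possibly at random, before sampling. In asymptotic statements $k$, $C$ and the $d_i$ are fixed, $N\to\infty$, and remainders are uniform in $p$.

Write $C=Z^TZ$, where $Z$ has columns $z_1,\dots,z_k\in\mathbb R^r$, and put

$$
\mu(p)=Zp,\qquad d(p)=\sum_i d_ip_i,\qquad \Sigma(p)=\operatorname{diag}(p)-pp^T,
$$

$$
S(p)=Z\Sigma(p)Z^T,\qquad V(p)=\operatorname{tr}S(p),\qquad b(p)=\sum_i p_id_i\,(z_i-\mu(p)).
$$

We exclude the trivial case $V\equiv0$. The problem is equivalent to estimating $N\mu(p)$ by $F\in\mathbb R^r$ with error $|F-N\mu(p)|^2$. Indeed, projecting $F$ on $NZ\Delta$ does not increase the error and gives a vector $Zf$ with $f\in N\Delta$. In this form the problem is invariant under a common translation of the $z_i$.

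We use the following standard facts.

**(A)** A continuous convex-concave function on a product of compact convex sets has a saddle point.

**(B)** If $Y_j$ are independent, identically distributed and bounded, and $\tau$ is a stopping time with $\mathrm E\tau<\infty$, then $\sum_{j\le\tau}(Y_j-\mathrm EY_j)$ has mean zero and covariance $\mathrm E\tau\operatorname{Cov}Y_1$ (Wald's identities).

**(C)** Let $q$ be the vector of proportions in a sample of size $n$ drawn without replacement, with $n/N$ tending to a limit in $(0,1)$. Then $\mathrm Eq=p$ and $\operatorname{Cov}q=\frac{N-n}{n(N-1)}\Sigma(p)$. The third central moments of $q$ are $\frac{(N-n)(N-2n)}{n^2(N-1)(N-2)}$ times those of one draw, so they are $O(N^{-2})$. For every $j$ we have $\mathrm E|q-p|^j=O(N^{-j/2})$, by comparison with sampling with replacement [6]. If $p$ converges, $\sqrt N(q-p)$ has a normal limit.

## 2. Minimax procedures for the multivariate hypergeometric distribution

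We shall need priors of the following kind. Given $p^0\in\Delta$ and $a>0$, let $P$ have the Dirichlet distribution with parameter $ap^0$, where $P_i=0$ if $p_i^0=0$. Given $P$, let the $N$ units be independent with distribution $P$. Under any stopping rule the posterior of $P$ is Dirichlet with parameter $m+ap^0$, so the Bayes estimate of $U$ is

$$
m+(N-\tau)\frac{m+ap^0}{\tau+a}. \tag{2.1}
$$

Put $N'=N+a$, $T=(\tau+a)/N'$ and $Y=\mathrm E[V(P)\mid\text{data}]$. The posterior expected error of (2.1) is

$$
(N-\tau)Y+\frac{(N-\tau)^2}{\tau+a}Y=N'(1/T-1)Y. \tag{2.2}
$$

For a given sample size, Theorem 2 of [10] extends as follows, with no condition linking $C$ and the costs.

**THEOREM 1.** *Let $1\le n<N$, let the $d_i$ be real, and put*

$$
\nu=\sqrt{n(N-n)/(N-1)},\qquad A_n=\Big(\frac{N\nu}{n+\nu}\Big)^2 .
$$

*If $p^0$ maximizes $A_nV(p)+nd(p)$ on $\Delta$, then $f^0=N(m+\nu p^0)/(n+\nu)$ is minimax for the sample size $n$, and the minimax risk equals this maximum.*

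**Proof.** The risk of $f^0$ is

$$
A_n\big[V(p)+|\mu(p)-\mu(p^0)|^2\big]+nd(p)=\sum_i p_i\big[A_n|z_i-\mu(p^0)|^2+nd_i\big]. \tag{2.3}
$$

This affine function is tangent to $A_nV+nd$ at $p^0$, so its maximum on $\Delta$ is attained at $p^0$. That maximum is also its average under any prior with $\mathrm EU=Np^0$. If $N>n+1$, then $f^0$ equals (2.1) with

$$
a=N\nu/(N-n-\nu). \tag{2.4}
$$

If $N=n+1$, then $f^0=m+p^0$ is Bayes for $P\equiv p^0$. In both cases the maximal risk equals a Bayes risk. ∎

From now on $d_i\ge0$. Examination of the whole lot will turn out to be minimax when

$$
d(p)=\max_i d_i\le V(p)\quad\text{for some }p\in\Delta. \tag{2.5}
$$

To describe the remaining case, put

$$
H(u,p)=(1/u-1)V(p)+u\,d(p),\qquad \psi=2\sqrt{Vd}-V,\qquad \alpha=\max_\Delta\psi,
$$

and let $\mathcal P$ be the set where $\psi=\alpha$. Note that

$$
H(u,p)=\psi+\big(\sqrt{ud}-\sqrt{V/u}\big)^2. \tag{2.6}
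$$

**LEMMA 1.** *Suppose that (2.5) fails. Then $\mu,d,V$ have constant values $\mu_*,d_*,V_*$ on $\mathcal P$, and $0<V_*<d_*$. Put*

$$
t=\sqrt{V_*/d_*},\quad \gamma=1/t-1,\quad \sigma_i=\alpha-\gamma|z_i-\mu_*|^2-td_i,\quad \sigma(p)=\sum_i\sigma_ip_i .
$$

*Then $\sigma_i\ge0$, $\mathcal P$ is the polytope $\{p\in\Delta:\sigma=0,\ \mu=\mu_*,\ d=d_*\}$, and*

$$
H(t,p)=\alpha-\sigma(p)-\gamma|\mu(p)-\mu_*|^2. \tag{2.7}
$$

**Proof.** Take $\epsilon>0$ so small that $\max_pH(\epsilon,p)>\max_pH(1,p)$. By (A), $H$ has a saddle point $(t,p^*)$ on $[\epsilon,1]\times\Delta$, and $t>\epsilon$. If $t=1$, then $p^*$ satisfies (2.5). Hence $t$ is interior and $V(p^*)=t^2d(p^*)$. Both sides are positive, because $H(t,p^*)\ge t\max d_i>0$.

By (2.6), $\psi(p)\le H(t,p)\le H(t,p^*)=\psi(p^*)$, so $p^*\in\mathcal P$. Define $\mu_*,d_*,V_*$ as the values at $p^*$. Then (2.7) follows from $V(p)=\sum p_i|z_i-\mu_*|^2-|\mu(p)-\mu_*|^2$. It gives $\sigma(p^*)=0$, and differentiation at $p^*$ towards the $i$-th vertex gives $\sigma_i\ge0$.

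Finally, $p\in\mathcal P$ if and only if $H(t,p)=\alpha$ and $V=t^2d$. The first equation means $\sigma=0$ and $\mu=\mu_*$. Given $\gamma V+td=\alpha$, the second means $d=d_*$. ∎

Define

$$
\rho=\frac{(t+1/\gamma)^2}{4\gamma td_*},\qquad K(p)=\big(S(p)^2+\rho\,b(p)b(p)^T\big)^{1/2},\qquad \kappa=\min_{p\in\mathcal P}\operatorname{tr}K(p). \tag{2.8}
$$

If $C$ is positive definite, then $\mu$ is injective and $\mathcal P$ is a single point $p^*$.

**THEOREM 2.** *Let $d_i\ge0$. If (2.5) holds, then $R_N=R_N^0=N\max d_i$ for every $N$. Otherwise*

$$
R_N=\alpha N-2\gamma^{3/2}\kappa\sqrt N+O(1), \tag{2.9}
$$

$$
R_N^0=\alpha N-2\gamma^{3/2}V_*\sqrt N+O(1), \tag{2.10}
$$

*and a two-stage procedure has maximal risk $R_N+O(1)$. Moreover, $\kappa\ge V_*$, with equality if and only if $b(p)=0$ for some $p\in\mathcal P$.*

*In particular, if $C$ is positive definite and (2.5) fails, then $R_N^0-R_N$ has exact order $\sqrt N$ if and only if two categories in the support of $p^*$ have different costs.*

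We first calculate the risk of a two-stage procedure. Take a first sample of size $n_0=\lfloor tN/2\rfloor$, with vector of proportions $q$. Put $s=n_0/N$ and $\xi=s(q-p)/(1-s)$. The remaining units have proportions $p-\xi$. If the total size $\tau$ is determined by $q$, then

$$
\mathrm E(m\mid q)=\tau p+(N-\tau)\xi,\qquad
\operatorname{Cov}(m\mid q)=\frac{(\tau-n_0)(N-\tau)}{N-n_0-1}\Sigma(p-\xi). \tag{2.11}
$$

By (C),

$$
\mathrm E(q-p)\xi^T=\frac{\Sigma(p)}{N-1},\qquad \mathrm E\xi\xi^T=\frac{s}{1-s}\,\frac{\Sigma(p)}{N-1}. \tag{2.12}
$$

For smooth $\Phi:\Delta\to\mathbb R^r$ write $\operatorname{Div}\Phi(p)=\operatorname{tr}\big(\Phi'(p)\Sigma(p)Z^T\big)$.

**LEMMA 2.** *Let $u:\Delta\to(t/2,1)$ and $G:\Delta\to\mathbb R^r$ be smooth. The procedure*

$$
\tau=\lceil Nu(q)\rceil,\qquad F=NZm/\tau-\sqrt N\,G(q) \tag{2.13}
$$

*has risk*

$$
N\big[H(u(p),p)+|G(p)|^2\big]-2\sqrt N\operatorname{Div}\big[(1/u-1)G\big](p)+O(1),
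$$

*uniformly for $G$ bounded in the $C^2$ norm.*

**Proof.** With $T=\tau/N$, formula (2.11) gives the conditional risk

$$
\big|N(1/T-1)Z\xi-\sqrt NG(q)\big|^2+\frac{N^2(T-s)(1-T)}{(N-n_0-1)T^2}V(p-\xi)+N\big[Td(p)+(1-T)d(\xi)\big].
$$

Replacing $T$ by $u(q)$ changes its expectation by $O(1)$. For smooth $h$ and $\Phi$, Taylor's formula, (C) and (2.12) give

$$
\mathrm Eh(q)=h(p)+O(N^{-1}),\qquad \mathrm E\,h(q)|Z\xi|^2=\frac{s\,h(p)V(p)}{(1-s)N}+O(N^{-2}),
$$

$$
\mathrm E\,\Phi(q)\cdot Z\xi=N^{-1}\operatorname{Div}\Phi(p)+O(N^{-3/2}).
$$

Expand the square and apply these formulae. The coefficient of $NV(p)$ is

$$
\frac{s(1-u)^2+(u-s)(1-u)}{(1-s)u^2}=\frac1u-1,
$$

and the other terms are as stated. ∎

**Proof of Theorem 2.** If $p$ satisfies (2.5), let the units be independent with distribution $p$. The posterior risk is then at least $(N-\tau)V(p)+\tau\max d_i\ge N\max d_i$. This is the maximal risk of examining the whole lot.

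Suppose now that (2.5) fails, and translate the $z_i$ so that $\mu_*=0$.

*Step 1. The function $\psi$ near $\mathcal P$.* Define column vectors in $\mathbb R^{r+1}$ by

$$
\zeta_i=\big(z_i,\ \sqrt\rho\,(d_i-d_*)\big),\qquad \zeta=\sum_ip_i\zeta_i,\qquad
y=\Big(\mu,\ \frac{\sqrt{td}-\sqrt{V/t}}{\sqrt\gamma}\Big).
$$

By (2.7), $V=V_*-|\mu|^2-[t(d-d_*)+\sigma]/\gamma$. Hence near $\mathcal P$ the vector $y$ is a smooth function of $(\zeta,\sigma)$, and

$$
td-V/t=(t+1/\gamma)(d-d_*)+O(\sigma+|\mu|^2).
$$

Together with (2.6)–(2.8) this gives

$$
\psi=\alpha-\sigma-\gamma|y|^2,\qquad y=\zeta+O(\sigma+|\zeta|^2). \tag{2.14}
$$

The matrix $M(p)=\sum_ip_i\zeta_iz_i^T$ is linear in $p$, and $M^TM=K^2$ on $\mathcal P$. Thus, on $\mathcal P$, $\operatorname{tr}K$ is the maximum of $\operatorname{tr}BM$ over $r\times(r+1)$ matrices $B$ of operator norm at most 1. By (A), one such $B$ satisfies $\operatorname{tr}BM(p)\ge\kappa$ for all $p\in\mathcal P$. Since $\mathcal P=\{\zeta=0,\ \sigma=0\}$, linear programming duality provides $\lambda_0\in\mathbb R^{r+1}$ and $c_0\in\mathbb R$ with

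$$
\operatorname{tr}BM(p)\ge\kappa+\lambda_0\cdot\zeta-c_0\sigma\qquad(p\in\Delta). \tag{2.15}
$$

*Step 2. Construction of the procedure.* Put $u_1=t+\epsilon(V-t^2d)$, where $\epsilon>0$ is so small that $t/2<u_1<1$ and $\epsilon td<1$ on $\Delta$. Then

$$
H(u_1,p)=H(t,p)-\frac{\epsilon(V-t^2d)^2(1-\epsilon td)}{u_1t}<\alpha\qquad(p\notin\mathcal P).
$$

Choose a smooth $\chi:\Delta\to[0,1]$ equal to 1 near $\mathcal P$ and supported in the set where $d>0$ and $t/2<\sqrt{V/d}<1$. Define

$$
u=\chi\sqrt{V/d}+(1-\chi)u_1,\qquad w=\frac{y}{\sqrt{1+|y|^2}},\qquad g=\sqrt\gamma\,\chi Bw .
$$

Put $D=\alpha-H(u,p)-|g|^2$ and $h=(|w|^2-|Bw|^2)^{1/2}$. By convexity of $H$ in $u$, (2.14) and the inequality $|y|^2\ge|w|^2+|w|^4$,

$$
D\ge\chi\,\big(\sigma+\gamma h^2+\gamma|w|^4\big)+(1-\chi)\big(\alpha-H(u_1,p)\big). \tag{2.16}
$$

In particular, $D>0$ outside $\mathcal P$.

Near $\mathcal P$, the function $\Phi=(1/u-1)g$ is smooth in $(\zeta,\sigma)$, and $\partial_\zeta\Phi(0,0)=\gamma^{3/2}B$. Consequently

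$$
\begin{aligned}
\operatorname{Div}\Phi&=\sum_ip_i(z_i-\mu)\cdot\big(\partial_\zeta\Phi\,\zeta_i+\partial_\sigma\Phi\,\sigma_i\big)\\
&=\gamma^{3/2}\operatorname{tr}BM(p)+\zeta\cdot\sum_ip_i\lambda_i+O(\sigma+|\zeta|^2)
\end{aligned}
$$

for some constant vectors $\lambda_1,\dots,\lambda_k$. Put $\lambda(p)=\gamma^{3/2}\lambda_0+\sum_ip_i\lambda_i$. By (2.14), $\zeta=w+O(\sigma+|w|^2)$ near $\mathcal P$. So (2.15) yields, in a neighbourhood $\mathcal N$ of $\mathcal P$ on which $\chi=1$,

$$
\operatorname{Div}\Phi\ge\gamma^{3/2}\kappa+\lambda\cdot w-c\,(\sigma+|w|^2). \tag{2.17}
$$

Here and below $c$ denotes various constants.

Use procedure (2.13) with this $u$ and with $G=g+(\gamma N)^{-1/2}B\lambda$. By Lemma 2 its risk is

$$
\alpha N-ND+2\sqrt N\big(\gamma^{-1/2}g\cdot B\lambda-\operatorname{Div}\Phi\big)+O(1).
$$

Outside $\mathcal N$, $D$ is bounded away from zero, so for large $N$ the risk is below $\alpha N-2\gamma^{3/2}\kappa\sqrt N$. Inside $\mathcal N$, the Cauchy–Schwarz inequality for the form $I-B^TB$ gives $|Bw\cdot B\lambda-w\cdot\lambda|\le|\lambda|h$. By (2.16) and (2.17), the risk there exceeds $\alpha N-2\gamma^{3/2}\kappa\sqrt N$ by at most

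$$
(c\sqrt N-N)\sigma+\big(c\sqrt Nh-\gamma Nh^2\big)+\big(c\sqrt N|w|^2-\gamma N|w|^4\big)+O(1).
$$

Each term is bounded above. This proves the upper bound in (2.9).

*Step 3. A lower bound for all stopping rules.* Let $p^*\in\mathcal P$ attain $\kappa$, and let $\mathcal L$ be the span of the $z_i$ with $p_i^*>0$. The matrix $K=K(p^*)$ is positive definite on $\mathcal L$ and vanishes on $\mathcal L^\perp$. We work in $\mathcal L$.

Let $\theta$ have the centred normal density $\pi$ on $\mathcal L$ with covariance $\Lambda=\sqrt{\gamma/N}\,K^{-1}$. Given $\theta$, let the units be independent with probabilities

$$
p_i(\theta)=p_i^*e^{\theta\cdot z_i}\Big/\sum_jp_j^*e^{\theta\cdot z_j}.
$$

In this step $\mu,V,d,\psi$ are evaluated at $p(\theta)$. Put $\eta=\sqrt{d/V}-1$, so that $\eta(0)=\gamma$. Since $p_i(\theta)\ge p_i^*e^{-c|\theta|}$ and $V=\frac12\sum p_ip_j|z_i-z_j|^2$, the functions $1/V$ and $1/d$ grow at most exponentially. So do $\eta$, $\psi$ and each of their derivatives.

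Consider any procedure. By projection we may assume that $F$ is bounded and lies in $\mathcal L$. Put $e=F-Zm-(N-\tau)\mu$. Given $\theta$ and the data, $U-m$ is multinomial with $N-\tau$ trials. Hence, by (B), the expected risk equals

$$
\mathrm E\big[|e|^2+(N-\tau)V+\tau d\big]. \tag{2.18}
$$

Conditionally on the randomization, a terminal sample path has probability $L=\prod_{p_i^*>0} p_i(\theta)^{m_i}$. Put

$$
\Xi=\frac{\nabla(\eta\pi L)}{\pi L}=\eta\,(Zm-\tau\mu)+\nabla\eta-\eta\Lambda^{-1}\theta .
$$

The divergence of $\mu$ with respect to $\theta$ is $V$. Integrating by parts for each path and summing, we get

$$
\mathrm E\,e\cdot\Xi=\mathrm E(N-\tau)\eta V.
$$

By (B),

$$
\mathrm E|\Xi|^2=\mathrm E\,\tau\eta^2V+J,\qquad J=\mathrm E|\nabla\eta-\eta\Lambda^{-1}\theta|^2 .
$$

Since $|e|^2\ge2e\cdot\Xi-|\Xi|^2$, expression (2.18) is at least

$$
\mathrm E\big[N(1+2\eta)V+\tau\big(d-(1+\eta)^2V\big)\big]-J=N\,\mathrm E\psi-J. \tag{2.19}
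$$

The choice of $\eta$ has removed the stopping time from the bound.

Along $p(\theta)$ we have $\sigma=0$ and $\zeta=M(p^*)\theta+O(|\theta|^2)$. By (2.14),

$$
\psi=\alpha-\gamma\,\theta^TK^2\theta+(\text{a cubic form})+O(|\theta|^4e^{c|\theta|}).
$$

Odd moments of $\theta$ vanish, and $\mathrm E|\theta|^je^{c|\theta|}=O(N^{-j/4})$. Therefore

$$
N\,\mathrm E\psi=\alpha N-\gamma^{3/2}\kappa\sqrt N+O(1).
$$

For the same reasons, $\mathrm E\,\eta^2|\Lambda^{-1}\theta|^2=\gamma^2\operatorname{tr}\Lambda^{-1}+O(1)$, while $\mathrm E\,\eta\nabla\eta\cdot\Lambda^{-1}\theta$ and $\mathrm E|\nabla\eta|^2$ are $O(1)$. Thus $J=\gamma^{3/2}\kappa\sqrt N+O(1)$, and (2.9) follows.

*Step 4. Preassigned sample sizes.* Use the Dirichlet prior with $p^0=p^*$, and put $\bar V=\mathrm EV(P)=aV_*/(a+1)$. By (2.2), the Bayes risk for a fixed size $\tau=N'T-a$ is

$$
r_a(T)=N'\big[(1/T-1)\bar V+Td_*\big]-ad_*\ \ge\ N'\Psi(\bar V)-ad_*, \tag{2.20}
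$$

where $\Psi(v)=2\sqrt{vd_*}-v$. We have $\Psi(V_*)=\alpha$, $\Psi'(V_*)=\gamma$ and $d_*-\alpha=\gamma^2V_*$. For $a=\sqrt{N/\gamma}$ the right side of (2.20) is therefore

$$
\alpha N-\gamma V_*N/a-\gamma^2V_*a+O(1)=\alpha N-2\gamma^{3/2}V_*\sqrt N+O(1).
$$

The bound does not depend on $\tau$, so it covers random preassigned sizes too.

Conversely, $A_n=N(N/n-1)-2\gamma^{3/2}\sqrt N+O(1)$ whenever $n=tN+O(\sqrt N)$. Take

$$
n=\lfloor t(1-\delta)N\rfloor,\qquad \delta=2\gamma^{3/2}V_*/(\alpha\sqrt N).
$$

Since $\alpha=(\gamma+1/t)V_*$, we get $A_n=\gamma(1-\delta)N+O(1)$. The minimax risk in Theorem 1 is then $(1-\delta)N\max_pH(t,p)+O(1)=(1-\delta)\alpha N+O(1)$. This proves (2.10).

*Step 5. Comparison.* The matrix square root is monotone, so $K-S$ is non-negative definite. Hence $\operatorname{tr}K\ge V_*$ on $\mathcal P$, with equality exactly when $K=S$, that is, when $b=0$. If $C$ is positive definite, $b(p^*)=0$ means $\Sigma(p^*)(d_1,\dots,d_k)^T=0$. This says that $d_i$ is constant on the support of $p^*$. ∎

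For equal costs the terms of order $\sqrt N$ in (2.9) and (2.10) agree. The next theorem shows that, for positive definite $C$, a positive gain remains.

**THEOREM 3.** *Let $C$ be positive definite, let $d_i\ge0$, and let (2.5) fail. Suppose that $d_i=d_*$ whenever $\sigma_i=0$, as is the case for equal costs. Then*

$$
\lim_{N\to\infty}\,(R_N^0-R_N)=\frac{\gamma\operatorname{tr}\big(S(p^*)^2\big)}{2tV_*}>0, \tag{2.21}
$$

*and randomized two-stage procedures attain $R_N+o(1)$.*

**Proof.** Again let $\mu_*=0$. If $\sigma_i=0$, then $|z_i|^2=V_*$. Therefore

$$
d(p)=d_*+O(\sigma),\qquad V(p)=V_*-|\mu|^2+O(\sigma). \tag{2.22}
$$

Let $X$ be centred normal with covariance $\Omega=\sqrt\gamma\,S(p^*)$, and put $\ell(x)=|x|^2-\operatorname{tr}\Omega$. The right side of (2.21) equals $\mathrm E\ell(X)^2/(4tV_*)$.

*Step 1. The value of $R_N^0$.* Take $n=\lfloor tN-\frac32t\sqrt{\gamma N}\rfloor$ and the Dirichlet prior with $p^0=p^*$ and $a$ given by (2.4). Then

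$$
a=\sqrt{N/\gamma}+O(1),\qquad T_0:=\frac{n+a}{N'}=\sqrt{\bar V/d_*}+O(N^{-1}),
$$

because both $T_0$ and $\sqrt{\bar V/d_*}$ equal $t-\frac t2\sqrt{\gamma/N}+O(N^{-1})$. It follows that $r_a'(T_0)=O(1)$ and $r_a(T_0)=\min r_a+o(1)$.

By (2.3), the Bayes estimate $Zm/T_0$ has risk $\sum p_i(A_n|z_i|^2+nd_i)$. On the face $\sigma=0$ this is constant, hence equal to $r_a(T_0)$. At any other vertex it is $r_a(T_0)-N\sigma_i+O(\sqrt N)$. For large $N$ it is therefore at most

$$
r_a(T_0)-N\sigma(p)/2. \tag{2.23}
$$

With (2.20) this gives $R_N^0=r_a(T_0)+o(1)=N'\Psi(\bar V)-ad_*+o(1)$.

*Step 2. An upper bound for the gain.* By (2.2), the posterior risk at any stopping time is at least $N'\Psi(Y)-ad_*$. Jensen's inequality gives $R_N\ge N'\,\mathrm E\Psi(V(P))-ad_*$, whence

$$
R_N^0-R_N\le N'\sqrt{d_*/\bar V}\ \mathrm E\Big(\sqrt{V(P)}-\sqrt{\bar V}\Big)^2+o(1).
$$

Here $V(P)=V_*-|\mu(P)|^2$. By the normal approximation of the Dirichlet distribution, $N^{1/4}\mu(P)\to X$ in law and with all moments. So the right side tends to $\mathrm E\ell(X)^2/(4tV_*)$.

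*Step 3. Varying the sample size.* Take the first sample as in Lemma 2, and put $x=N^{1/4}\mu(p)$ and $\hat x=N^{1/4}\mu(q)$. Fix a smooth real function $\phi$ of compact support on $\mathbb R^r$. Obtain $\tau$ by unbiased random rounding of $n+N'N^{-1/2}\phi(\hat x)$ to an adjacent integer, and use the estimate $Zm/T$, where $T=(\tau+a)/N'$. By (2.11), the risk given $q$ and $\tau$ is

$$
Q(T)=\Big(\frac1T-1\Big)^2|N'Z\xi-a\mu|^2+\frac{(\tau-n_0)(N-\tau)}{(N-n_0-1)T^2}V(p-\xi)+\tau d(p)+(N-\tau)d(\xi).
$$

Near $T_0$, the first three derivatives of $Q$ in $T$ are $O(N+N^2|\xi|^2)$. Hence

$$
\mathrm E[Q(T)-Q(T_0)]=N^{-1/2}\,\mathrm E[\phi(\hat x)Q'(T_0)]+\frac{\phi(x)^2}{2N}\,\mathrm EQ''(T_0)+o(1). \tag{2.24}
$$

For non-random $T$, $\mathrm EQ(T)$ is the risk for a fixed sample size,

$$
\mathrm EQ(T)=\frac{\tau(N-\tau)}{(N-1)T^2}V(p)+a^2(1/T-1)^2|\mu|^2+\tau d(p),
$$

and its prior mean is $r_a(T)$. Both identities hold for real $T$, since after multiplication by $T^2$ they are identities between cubic polynomials.

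Suppose first that $x$ stays bounded, so that $p\to p^*$. By (2.22), $\mathrm EQ'(T_0)$ is a constant plus $(-N/t^2+O(\sqrt N))|\mu|^2+O(N\sigma)$. Its prior mean is $r_a'(T_0)=O(1)$, and the prior mean of $|\mu|^2$ is $N^{-1/2}\operatorname{tr}\Omega+O(N^{-1})$. This determines the constant, and we obtain

$$
\mathrm EQ'(T_0)=-\sqrt N\,\ell(x)/t^2+O(1+N\sigma).
$$

Direct differentiation gives $\mathrm EQ''(T_0)=2NV_*/t^3+o(N)$.

Apart from a non-random term, $Q'(T_0)$ equals

$$
\big(-2\gamma/t^2+o(1)\big)\big(N'^2|Z\xi|^2-2aN'\mu\cdot Z\xi\big)+O(N|\xi|).
$$

To find $N^{-1/2}\operatorname{Cov}(\phi(\hat x),Q'(T_0))$, expand $\phi(\hat x)$ about $x$. The three parts contribute as follows.

- The linear term gives $4t^{-2}x^T\Omega\nabla\phi+o(1)$, by (2.12) and the third-moment bound in (C).
- The quadratic term gives $-2t^{-2}\operatorname{tr}(\Omega^2\phi'')+o(1)$. Indeed, by (C) and (2.12), the covariance of $N(q-p)^TZ^T\phi''Z(q-p)$ and $N|Z\xi|^2$ is $2\operatorname{tr}(S(p^*)^2\phi'')+o(1)$. The other random terms of $Q'(T_0)$ have $L^2$ norm $O(N^{3/4})$ and are negligible here.
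- The remainder gives $O(N^{-1/4})$.

Thus (2.24) equals $W(x)+O(\sqrt N\sigma)+o(1)$, where

$$
W=\frac{V_*\phi^2}{t^3}+\frac{-\phi\ell+4x^T\Omega\nabla\phi-2\operatorname{tr}(\Omega^2\phi'')}{t^2}.
$$

This holds uniformly in all $x$. For if $x$ is at distance at least 1 from the support of $\phi$, then $W(x)=0$, and by (C) the probability that $\tau\ne n$ decreases faster than any power of $N$.

*Step 4. Levelling the risk.* Put

$$
G(x)=-\frac1{2\sqrt\gamma}\int_0^1\mathrm E\,\nabla W\big(vx+\sqrt{1-v^2}\,X\big)\,dv .
$$

This function and its derivatives are bounded, and $G'(x)\to0$ as $|x|\to\infty$ by dominated convergence. Differentiate $\mathrm EW(vx+\sqrt{1-v^2}X)$ in $v$, use Gaussian integration by parts, and integrate over $0<v<1$. The result is

$$
2\sqrt\gamma\,\big[x\cdot G(x)-\operatorname{tr}(G'(x)\Omega)\big]=\mathrm EW(X)-W(x). \tag{2.25}
$$

Subtracting $N^{-1/4}G(\hat x)$ from the estimate changes the risk by

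$$
-2N^{-1/4}\,\mathrm E\big[(1/T-1)\,G(\hat x)\cdot(N'Z\xi-a\mu)\big]+O(N^{-1/2}).
$$

We have $1/T-1=\gamma+O(N^{-1/2})$, $\mathrm EG(\hat x)=G(x)+O(N^{-1/2})$ and $|x|=O(N^{1/4})$. By (2.12) the change is therefore

$$
2\sqrt\gamma\,x\cdot G(x)-2\gamma\operatorname{tr}\big(G'(x)S(p)\big)+o(1).
$$

Here $S(p)$ may be replaced by $S(p^*)$, because $p\to p^*$ for bounded $x$ and $G'$ vanishes at infinity. By (2.23), Step 3 and (2.25), the maximal risk of the resulting procedure is at most $R_N^0+\mathrm EW(X)+o(1)$.

Finally, Gaussian integration by parts shows that $\phi\ell$, $x^T\Omega\nabla\phi$ and $\operatorname{tr}(\Omega^2\phi'')$ have the same mean at $X$. Hence

$$
\mathrm EW(X)=\mathrm E\big[V_*\phi(X)^2/t^3+\phi(X)\ell(X)/t^2\big].
$$

As $\phi$ approaches $-t\ell/(2V_*)$ in $L^2$ of the law of $X$, this tends to $-\mathrm E\ell(X)^2/(4tV_*)$. This matches Step 2. ∎

## 3. Minimax procedures for the multinomial distribution

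Now let the observations be independent with distribution $p\in\Delta$, and let $\tau$ be almost surely finite for every $p$. After division by $N^2$, (1.1) is the loss for estimating $p$ with the small costs $d_i/N^2$. Redefine

$$
H(u,p)=V/u+ud,\qquad \psi=2\sqrt{Vd},\qquad \gamma=1/t,
$$

and keep the definitions of $\alpha,\mathcal P,t,\sigma_i,\rho,\kappa$. Then $\rho=V_*/d_*^2$.

**THEOREM 4.** *For multinomial sampling, Theorem 1 holds for all $n\ge1$ with $\nu=\sqrt n$. If the $d_i$ are non-negative and not all zero, then (2.9), (2.10) and the assertions following them in Theorem 2 hold, with no reference to (2.5). If in addition $C$ is positive definite and $d_i=d_*$ whenever $\sigma_i=0$, then*

$$
\lim_{N\to\infty}\,(R_N^0-R_N)=\frac{d_*\operatorname{tr}\big(S(p^*)^2\big)}{2V_*^2}.
$$

**Proof.** We list the changes in the arguments of Section 2.

*Dirichlet priors.* Put $N'=N$ and $T=(\tau+a)/N$. The Bayes estimate is $(m+ap^0)/T$, with posterior error $NY/T$. Formula (2.3) is unchanged, and (2.4) becomes $a=\sqrt n$. In (2.20) replace $1/T-1$ by $1/T$ and put $\Psi(v)=2\sqrt{vd_*}$. Step 4 of Theorem 2 then applies with $d_*=\gamma^2V_*$ and $A_n=N^2/n-2\gamma^{3/2}\sqrt N+O(1)$.

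*Lemma 1.* Since $\max_pH(u,p)\to\infty$ as $u\to0$ or $u\to\infty$, the saddle point on $[\epsilon,1/\epsilon]\times\Delta$ has interior $t$ for small $\epsilon$. The lemma follows as before, with $V_*,d_*>0$ in place of $0<V_*<d_*$.

*Two-stage procedures.* Put $\xi=s(q-p)$. Formulae (2.11) and (2.12) become

$$
\mathrm E(m\mid q)=\tau p+N\xi,\qquad \operatorname{Cov}(m\mid q)=(\tau-n_0)\Sigma(p),
$$

$$
\mathrm E(q-p)\xi^T=\Sigma(p)/N,\qquad \mathrm E\xi\xi^T=s\Sigma(p)/N.
$$

The orders of the moments and the normal limit in (C) are unchanged. The conditional risk in Lemma 2 is

$$
|NZ\xi/T-\sqrt NG(q)|^2+N(T-s)T^{-2}V(p)+NTd(p)+Nd(\xi),\qquad T=\tau/N.
$$

So that lemma holds with $1/u$ in place of $1/u-1$. Steps 1, 2 and 5 of Theorem 2 apply with $\Phi=g/u$, and the upper bound 1 on $u$, $u_1$ and $\sqrt{V/d}$ is dropped.

*The lower bound.* Put $\eta=\sqrt{d/V}$ and $e=F-N\mu$. The expected risk is $\mathrm E(|e|^2+\tau d)$. We may assume that the maximal risk is finite. The expected cost given $\theta$ is $d\,\mathrm E_\theta\tau$, by monotone convergence, so $\mathrm E_\theta\tau$ grows at most exponentially. Thus (B) applies, $\Xi$ is square integrable, and the sums over paths converge absolutely. Now $\mathrm E\,e\cdot\Xi=N\,\mathrm E\eta V$, and (2.19) becomes

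$$
\mathrm E\big[2N\eta V+\tau(d-\eta^2V)\big]-J=N\,\mathrm E\psi-J.
$$

It is evaluated as before.

*Theorem 3.* With $\tau=NT-a$ we have

$$
Q(T)=T^{-2}\big[|NZ\xi-a\mu|^2+(\tau-n_0)V(p)\big]+\tau d(p)+Nd(\xi),
$$

$$
\mathrm EQ(T)=T^{-2}\big[\tau V(p)+a^2|\mu|^2\big]+\tau d(p).
$$

Since $\gamma=1/t$, the displayed expansions of $a$, $T_0$, $Q'$, $\mathrm EQ'$ and $\mathrm EQ''$ remain valid. In Step 4 replace $1/T-1$ by $1/T$. Finally, $\gamma/t=d_*/V_*$ turns (2.21) into the stated limit. ∎

## 4. Remarks

**Examples.** Consider a lot with two categories, $C=\frac12I$, $d_1=1$ and $d_2=0$, as when examination destroys the unit and only sound units have value. Then $p^*=(\frac34,\frac14)$, $t=\frac12$ and $\rho=\frac32$, so

$$
R_N^0=\tfrac9{16}N-\tfrac38\sqrt N+O(1),\qquad R_N=\tfrac9{16}N-\tfrac{3\sqrt{10}}{16}\sqrt N+O(1).
$$

For a binomial probability with squared error and a constant positive cost, Theorem 4 shows that sequential sampling saves, in the limit, exactly half the cost of one observation.

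**Domination.** In Section 2, suppose that (2.5) fails, $C$ is positive definite, all $p_i^*>0$, and $n/N\to t$. Then $p^0\to p^*$ in Theorem 1, so for large $N$ the risk (2.3) is constant and at least $R_N^0$. By Theorems 2 and 3, for large $N$ a two-stage procedure has strictly smaller risk for *every* composition of the lot.

**Earlier work.** For a given sample size and no costs, the problem goes back to Hodges and Lehmann [5], Steinhaus [12] and Trybuła [14]. Rutkowska [10] introduced the costs $d_i$ for diagonal $C$, under an inequality between weights and costs. In her notation $p_i^0=(1-s_i)/2$. Wilczyński [16] treated a general quadratic error. Theorem 1 only combines these two extensions by the established method. The contribution of this paper is the optimization over all stopping rules in Theorems 2–4.

Related sequential problems were studied by Cabilio [2], Wilczyński [17] and Magiera [9]. Magiera [8] derived Bayes procedures for a weighted error and a cost that is linear in the observed process. Gajek and Mizera-Florczak [3] obtained information inequalities for sequential minimax risks. Tao [13] showed, for a Bernoulli mean observed through symmetric channels under a fixed budget, that adapting to the outcomes does not lower the minimax risk. For the loss (1.1) it does, under the conditions given above. I know of no earlier form of (2.9) or (2.21).

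**Methods.** Inequality (2.19) is a weighted van Trees inequality in the manner of Gill and Levit [4], with the weight chosen to cancel $\tau$. The normal prior on the scale $N^{-1/4}$ follows the approach to second-order minimaxity of Levit [7]; see also [15]. Two-stage sampling of this kind originates with Stein [11]. Formula (2.25) is the usual solution of the Gaussian Stein equation, as in [1].
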